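# Multiplicative Weights Updates in Graphical Constant-Sum Games: The Sharp Speed of Convergence to the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical constant-sum game with a fully-mixed Nash Equilibrium (NE), Multiplicative Weights (MW) updates with constant step-size $\varepsilon$ are known to converge to the boundary of the state space. We determine how fast. From every fully-mixed starting point that is not a NE, the smallest probability density at every time $T\ge\varepsilon^{-2}$ is at most $\exp(-\Omega(\varepsilon\sqrt T))$. This holds uniformly over compact sets of starting points, and in this form it is tight in every such game. As a consequence, the known regret lower bound of $\Omega(1/(\varepsilon T))$ improves to $\Omega(1/\sqrt T)$, which is tight in the same sense.

We also identify where the updates spend their time. If the game has no payoff ties, then from almost every starting point, play is almost pure in all but a vanishing fraction of the rounds. If in addition the NE is unique, the fraction of rounds in which a density is close to one converges to its equilibrium value.

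## 1 Introduction

Constant-sum games are the classical setting in which to ask whether simple learning rules lead players to a Nash Equilibrium (NE). For Multiplicative Weights (MW) updates, the day-to-day answer is negative. Suppose a graphical constant-sum game has a fully-mixed NE. The continuous Replicator Dynamics (RD) then stay away from the boundary and are recurrent [14]. In contrast, Cheung [6] and, independently, Bailey and Piliouras [3] proved that MW updates with constant step-size converge to the boundary: for every $\delta>0$, beyond some time $T_\delta$ there is always a density of at most $\delta$.

The theorem in [6] does not say how large $T_\delta$ is, or which part of the boundary is approached. Its two applications there are a regret lower bound of $\Omega(1/(\varepsilon T))$, and a proof that two densities fluctuate forever when there are two players, the NE is unique and the step-size $\varepsilon$ is small. Cheung asked whether the regret bounds can be improved, whether the fluctuation extends to graphical games, and whether all densities fluctuate.

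Our main result is that, in the worst case over a sufficiently large compact set of starting points,
$$T_\delta=\Theta\big(\varepsilon^{-2}\ln^2(1/\delta)\big).$$
Both bounds hold in *every* graphical constant-sum game with a fully-mixed NE, apart from the trivial games in which all profiles are NE. No uniqueness or genericity is assumed.

It follows that every non-equilibrium trajectory has regret $\Omega(1/\sqrt T)$ at every time $T\ge\varepsilon^{-2}$. Lower bounds of this order were known for particular two-strategy games and starting points, by Bailey and Piliouras [4] for gradient descent and by Chen and Peng [5] for MW. Our result shows that every non-trivial game in the class is a hard instance.

We then turn to the other two questions. Two densities fluctuate in every game of the class, for all step-sizes. If the game has no payoff ties, then from almost every starting point the updates spend a $1-o(1)$ fraction of the time near pure profiles. If the fully-mixed NE is also unique, then all densities fluctuate along these trajectories. The closest earlier result is the extremism theorem of Cheung and Piliouras [8]. For generic two-person games and small step-sizes, it gives a dense set of starting points whose trajectories come near pure profiles infinitely often.

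**Potential vs. Volume.** The arguments of [3, 6] track the Kullback-Leibler divergence from a NE. Its increase in one step can be exponentially small in its current value, so a step-by-step estimate cannot give our rate. We show instead that the trajectory cannot move appreciably, however slowly, without a definite increase. The proof tracks the divergence from a nearby point that is *not* a NE. For the matching bound and for the almost-everywhere results, we build on the volume analysis introduced in [7, 8].

**Other Related Work.** Regret upper bounds of order $1/\sqrt T$ with constant step-size are known for gradient descent in $2\times2$ games [4] and, with large step-sizes, in generalized Rock-Paper-Scissors games [12]. Fictitious play can be slower than this [1, 16]. When players sample their actions, MW is known to concentrate around pure profiles [2]. The updates we study are deterministic.

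## 2 Preliminary

**Games and Nash Equilibrium.** There are $m$ players, and Player $i$ has a finite strategy set $S_i$ with $|S_i|\ge2$. We refer to her strategy $j$ as $(i,j)$. Let $n=\sum_i|S_i|$, and let $\Delta\subset\mathbb R^n$ be the set of mixed profiles $x=(x_{ij})$. A profile is *fully mixed* if all its densities $x_{ij}$ are positive.

In a *graphical constant-sum game*, each edge of a graph on the players carries a two-person constant-sum game. A player uses one strategy on all her edges and receives the sum of the payoffs. Subtracting half of each edge's constant from its payoffs changes neither the updates, the regrets nor the NE. Hence we may assume that the payoff of $(i,j)$ against $x$ is $(Mx)_{ij}$, where $M^{\mathsf T}=-M$. Define the *advantage* of $(i,j)$ and the total payoff variance by
$$r_{ij}(x)=(Mx)_{ij}-\sum_kx_{ik}(Mx)_{ik},\qquad V(x)=\sum_{i,j}x_{ij}\,r_{ij}(x)^2 .$$
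A profile $x$ is a NE if and only if $r(x)\le0$. A fully-mixed $x$ is a NE if and only if $V(x)=0$. By skew-symmetry,
$$\langle y,r(x)\rangle=y^{\mathsf T}Mx=-\langle x,r(y)\rangle\qquad(x,y\in\Delta).\tag{1}$$
If $x^*$ is a fully-mixed NE, then $r(x^*)=0$, and (1) forces $r(y)=0$ for every NE $y$.

We call $K\subset\Delta$ *admissible* if it is non-empty and compact, and each of its points is fully mixed and not a NE.

**Multiplicative Weights Updates.** Player $i$ uses step-size $\varepsilon_i=\varepsilon w_i$, where the $w_i>0$ are fixed and $0<\varepsilon\le1$. Since the $w_i$ are arbitrary, this covers all constant step-sizes. The starting point is always fully mixed. The update rule is
$$\ln x_{ij}(t+1)=\ln x_{ij}(t)+\varepsilon_i\big(r_{ij}(x(t))-g_i(x(t))\big),\qquad g_i(x)=\frac1{\varepsilon_i}\ln\sum_jx_{ij}e^{\varepsilon_ir_{ij}(x)}.\tag{2}$$
Put $g=\sum_ig_i$, and call $G(T)=\sum_{t<T}g(x(t))$ the *gain* up to time $T$.

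The letters $c,C$ denote positive constants which may change from line to line. They may depend on the game, on the $w_i$, and on any compact set named in the statement. Up to and including Theorem 5, they depend on nothing else. From Proposition 6 onward, they may also depend on $\varepsilon$ and $x(0)$.

We have $\sum_jx_{ij}r_{ij}(x)=0$. On bounded ranges, $e^s-1-s=\Theta(s^2)$, and $\ln(1+v)=\Theta(v)$ for $v\ge0$. So there are constants $a,b>0$, independent of $\varepsilon$, with
$$g_i\ge0,\qquad a\varepsilon V\le g\le b\varepsilon V.\tag{3}$$

**Divergence.** Let $D(y,x)=\sum_iw_i^{-1}\sum_jy_{ij}\ln(y_{ij}/x_{ij})$, omitting the terms with $y_{ij}=0$. The map $D(y,\cdot):\Delta\to[0,\infty]$ is continuous, and Pinsker's inequality gives $D(y,x)\ge c\|x-y\|^2$. By (1) and (2), for every $y\in\Delta$,
$$D(y,x(t+1))-D(y,x(t))=\varepsilon g(x(t))+\varepsilon\langle x(t),r(y)\rangle.\tag{4}$$
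If the game has a fully-mixed NE $x^*$, we recover the monotonicity used in [3, 6]:
$$D(y,x(t))=D(y,x(0))+\varepsilon G(t)\qquad\text{for every NE }y.\tag{5}$$
Writing $\ell(x)=\max_{i,j}\ln(1/x_{ij})$, we also have, directly from the definition,
$$c\,\ell(x)-C\le D(x^*,x)\le C\,\ell(x).\tag{6}$$

**Regret.** The regret of Player $i$ is $\mathrm{Reg}_i(T)=\frac1T\max_j\sum_{t<T}r_{ij}(x(t))$, and $\mathrm{Reg}=\sum_i\mathrm{Reg}_i$. Sum (2) over time, and note that $0\le\max_j\ln(x_{ij}(T)/x_{ij}(0))\le\ell(x(0))$. This gives $\mathrm{Reg}_i\ge0$ and
$$G(T)\le T\cdot\mathrm{Reg}(T)\le G(T)+\ell(x(0))\sum_i\varepsilon_i^{-1}.\tag{7}$$
Let $\bar x(T)=\frac1T\sum_{t<T}x(t)$. Since $x^{\mathsf T}Mx=0$ for all $x$,
$$\mathrm{Reg}(T)=\sum_i\max_j(M\bar x(T))_{ij}=\sum_i\max_jr_{ij}(\bar x(T)).\tag{8}$$

## 3 Speed of Convergence to the Boundary

We begin with the result that we sharpen.

**Theorem 1** ([6, Theorem 5]; see also [3])**.** *Consider a graphical constant-sum game with a fully-mixed NE, payoffs in $[-1,1]$ and step-sizes at most $1/4$. If $x(0)$ is not a NE, then $\min_{i,j}x_{ij}(t)\to0$.*

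For an admissible $K$, let $T_\delta(K)$ be the least time from which $\min_{i,j}x_{ij}(t)\le\delta$ holds forever, for all $x(0)\in K$.

**Theorem 2.** *Suppose a graphical constant-sum game has a fully-mixed NE $x^*$.*

*(a) For every admissible $K$ there is $c>0$ such that for all $\varepsilon\in(0,1]$, $x(0)\in K$ and $T\ge0$,*
$$G(T)\ge c\min\{\varepsilon T,\sqrt T\},\qquad\min_{i,j}x_{ij}(T)\le\exp\big(-c\min\{\varepsilon^2T,\varepsilon\sqrt T\}\big).$$

*(b) Suppose that not every profile is a NE. Then there are an admissible $K_0$ and a constant $C$ such that for all $\varepsilon\in(0,1]$ and $T\ge\varepsilon^{-2}$, some $x(0)\in K_0$ gives*
$$G(T)\le C\sqrt T,\qquad\min_{t\le T}\min_{i,j}x_{ij}(t)\ge\exp(-C\varepsilon\sqrt T).$$

*Consequently, for every admissible $K\supseteq K_0$, we have $T_\delta(K)=\Theta(\varepsilon^{-2}\ln^2(1/\delta))$ as $\delta\to0$, uniformly in $\varepsilon$.*

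The idea behind (a) is as follows. While the trajectory stays near a non-equilibrium point, some density grows exponentially, so the stay lasts $\mathcal O(G+1/\varepsilon)$ steps. If each departure adds a constant to $G$, then $G^2$ eventually grows at least linearly. This count mirrors the one in [4] for the rotations of gradient descent in $2\times2$ games.

In larger games there is an obstacle. The set $\{V=0\}$ can contain whole segments of the boundary, and a trajectory might conceivably creep along them with negligible gain. The proof of the next lemma rules this out. The lemma needs no assumption on the NE.

**Lemma 3.** *Let $L\subset\Delta$ be compact, and let $I$ be a set of strategies such that every $y\in L$ has $r_{ij}(y)>0$ for some $(i,j)\in I$. There is a constant $C$ with the following property. If $x(t)\in L$ and $x_{ij}(t)\ge e^{-\Lambda}$ for all $(i,j)\in I$ and $t_0\le t\le T$, then*
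$$T-t_0\le C\,(1+G(T))\,(1+\Lambda/\varepsilon).$$

*Proof.* Fix $y\in L$. Let $I_y=\{(i,j):r_{ij}(y)>0\}$, and let $\gamma_y>0$ be the least of these positive advantages. By Pinsker's inequality there is $\rho_y>0$ such that $D(y,x)<2\rho_y$ implies $r_{ij}(x)\ge r_{ij}(y)/2$ for all $(i,j)\in I_y$. For such $x$,
$$\langle x,r(y)\rangle\le\sum_{(i,j)\in I_y}x_{ij}\,\frac{r_{ij}(y)^2}{\gamma_y}\le\frac4{\gamma_y}V(x).$$
Put $B_y=1+4/(a\gamma_y)$. By (3), (4) and $\varepsilon\le1$, whenever $D(y,x(\tau))<2\rho_y$ we have
$$D(y,x(\tau+1))-D(y,x(\tau))\le B_y\,g(x(\tau)).\tag{9}$$

Let $\eta_y=\rho_y/B_y$. Suppose that $t_0\le s\le t\le T$, that $D(y,x(s))<\rho_y$, and that $G(t)-G(s)\le\eta_y$. By (9) and induction, $D(y,x(\tau))<2\rho_y$ for all $\tau\in[s,t]$. Choose $(i,j)\in I\cap I_y$, and sum (2) over $s\le\tau<t$. As $g_i\le g$,
$$\frac\Lambda{\varepsilon_i}\ge\frac1{\varepsilon_i}\ln\frac{x_{ij}(t)}{x_{ij}(s)}\ge\frac{\gamma_y}2(t-s)-\eta_y.$$

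The sets $\{x:D(y,x)<\rho_y\}$ are open in $\Delta$, do not depend on $\varepsilon$, and cover $L$. Take a finite subcover, and let $\eta$ be the least $\eta_y$ occurring in it. Then every interval $[s,t]\subseteq[t_0,T]$ with $G(t)-G(s)\le\eta$ contains at most $C(1+\Lambda/\varepsilon)$ integers. Grouping the times by the value of $\lfloor G(t)/\eta\rfloor$ splits $[t_0,T]$ into at most $1+G(T)/\eta$ such intervals. $\square$

*Proof of Theorem 2(a).* The set of NE is compact and disjoint from $K$. So there is $\kappa>0$ with $D(y,x)\ge\kappa$ for every NE $y$ and every $x\in K$. The set
$$L=\{x\in\Delta:\ D(y,x)\ge\kappa\text{ for every NE }y\}$$
is compact and contains no NE. By (5), it contains every trajectory that starts in $K$. By (5) and (6), there is a constant $C_0$ with $\ell(x(t))\le C_0(1+\varepsilon G(T))$ for all $t\le T$.

If $\varepsilon G(T)>1$, apply Lemma 3 with $t_0=0$, with $I$ the set of all strategies, and with $\Lambda=2C_0\varepsilon G(T)$. Since $G(T)>1$, we get $T\le C\,G(T)^2$.

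If $\varepsilon G(T)\le1$, then up to time $T$ the trajectory lies in $L\cap\{\ell\le2C_0\}$. This set is admissible, so $V$ is bounded away from zero on it, and (3) gives $G(T)\ge c\varepsilon T$.

The bound on the smallest density follows because $\ell(x(T))\ge c\varepsilon G(T)$, by (5) and (6). $\square$

For part (b) we use logarithmic coordinates. Let $Z=\{z\in\mathbb R^n:\sum_jz_{ij}=0\text{ for all }i\}$, and let $P$ be the orthogonal projection onto $Z$. The map
$$\chi(z)_{ij}=e^{w_iz_{ij}}\Big/\sum_ke^{w_iz_{ik}}$$
is a diffeomorphism from $Z$ onto the fully-mixed profiles. In these coordinates the update is $F(z)=z+\varepsilon PM\chi(z)$. Since $z_{ij}-w_i^{-1}\ln\chi(z)_{ij}$ does not depend on $j$, for $x=\chi(z)$ and $x'=\chi(z')$ we have
$$\langle z-z',x-x'\rangle=D(x,x')+D(x',x).\tag{10}$$

A *swap* is a vector $p=e_{ij}-e_{ik}\in Z$ with $j<k$. Its weight at $x$ is $\sigma_p(x)=w_ix_{ij}x_{ik}$. Summing over ordered pairs of swaps, define
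$$Q(x)=\tfrac12\sum_{p,q}\sigma_p(x)\,\sigma_q(x)\,(p^{\mathsf T}Mq)^2.$$
Cheung and Piliouras [7] identified this quantity, in another form, as the leading coefficient of volume expansion for small step-sizes. We need a two-sided version for all step-sizes, which is proved in Section 7.

**Lemma 4.** *Let $W\subseteq Z$ be a linear subspace containing $PMx$ for all $x\in\Delta$, and let $A\subseteq Z$ be a translate of $W$. Then $F$ restricts to a diffeomorphism of $A$ onto itself, whose Jacobian determinant $J$ satisfies*
$$1+\varepsilon^2Q(\chi(z))\le J(z)\le1+C\varepsilon^2Q(\chi(z)).$$

In dimension $d$, a sublevel set of the divergence at height $R$ has volume of order $R^d$. We show that only $\mathcal O(\varepsilon^2R^{d-2})$ of this volume can leave in each step, so some trajectory stays inside for $\Omega(R^2/\varepsilon^2)$ steps. We then trace that trajectory backward into a fixed compact set.

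*Proof of Theorem 2(b).* Let $W=PM(Z)$, $d=\dim W$, $z^*=\chi^{-1}(x^*)$ and $A=z^*+W$. Since $PMx^*=0$, we have $PMx=PM(x-x^*)\in W$ for all $x\in\Delta$, so Lemma 4 applies. If $d=0$, every profile would be a NE. As $d$ is the rank of the skew-symmetric matrix $PMP$, it follows that $d\ge2$.

The only NE in $\chi(A)$ is $x^*$. To see this, let $z-z^*=PMv$ with $v\in Z$, and suppose that $x=\chi(z)$ is a NE. Then $PM(x-x^*)=0$, so $\langle z-z^*,x-x^*\rangle=-v^{\mathsf T}PM(x-x^*)=0$. By (10), $x=x^*$.

Define $h(z)=D(x^*,\chi(z))$ on $A$. The function $\ell(\chi(z))$ differs by a bounded amount from $\max_iw_i(\max_jz_{ij}-\min_jz_{ij})$, which is a norm on $Z$. By (6), the sublevel sets of $h$ are therefore compact. Moreover, for all large $R$, the set $\{h\le R\}$ lies between the balls in $A$ of radii $cR$ and $CR$ around $z^*$.

We claim that for all large $R$,
$$\int_{\{h\le R\}}Q(\chi(z))\,\mathrm dz\le CR^{d-2}.\tag{11}$$
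Consider swaps $p,q$ with $\mu=p^{\mathsf T}Mq\neq0$. The pair of functionals $(\langle p,\cdot\rangle,\langle q,\cdot\rangle)$ takes the value $(\mu,0)$ at $PMq$ and the value $(0,-\mu)$ at $PMp$. So the two functionals are linearly independent on $W$, and we can use them as two of $d$ affine coordinates on $A$. By the definition of $\chi$,
$$\sigma_p(\chi(z))\,\sigma_q(\chi(z))\le C\exp\big(-c|\langle p,z\rangle|-c|\langle q,z\rangle|\big).$$
Integrating over these two coordinates gives a constant. Each of the other $d-2$ coordinates ranges over an interval of length $\mathcal O(R)$. Summing over $p,q$ proves (11).

Let $U_t=\{z\in A:h(F^tz)\le R\}$. By (5), $U_{t+1}\subseteq U_t$, and by Lemma 4, $F(U_{t+1})=U_t$. Hence
$$\operatorname{vol}(U_t)-\operatorname{vol}(U_{t+1})=\int_{U_{t+1}}(J-1)\le C\varepsilon^2R^{d-2}.$$
It follows that $\operatorname{vol}(U_T)\ge cR^d-C\varepsilon^2TR^{d-2}$. Set $R=C_1\varepsilon\sqrt T$, and note that $R\ge C_1$. If the constant $C_1$ is large enough, then $\operatorname{vol}(U_T)\ge cR^d/2>\operatorname{vol}\{h\le1\}$. So there is $z_0\in U_T$ with $h(z_0)>1$.

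The points $z_k=F^{-k}z_0$ lie in $U_{T+k}\subseteq U_T$, and
$$h(z_k)-h(z_{k+1})=\varepsilon g(\chi(z_{k+1})).$$
On the compact set $\{1\le h\le R\}$, the function $V\circ\chi$ is bounded away from zero. By (3), $h(z_k)$ must therefore drop below $1$ eventually. Let $k$ be the last index with $h(z_k)\ge1$. By (3) again, $h(z_k)\le\beta:=1+b\max_\Delta V$. Thus $\chi(z_k)$ belongs to
$$K_0=\chi\big(\{z\in A:1\le h(z)\le\beta\}\big),$$
an admissible set that depends on neither $\varepsilon$ nor $T$.

Start from $x(0)=\chi(z_k)$. Then $D(x^*,x(t))\le C_1\varepsilon\sqrt T$ for all $t\le T$, and (5) and (6) give the two bounds in (b). Solving the density bounds in (a) and (b) for $T$ gives the statement about $T_\delta(K)$. $\square$

## 4 A Tight Regret Lower Bound

**Theorem 5.** *Suppose a graphical constant-sum game has a fully-mixed NE, and let $K$ be admissible. There is $c>0$ such that for all $\varepsilon\in(0,1]$, $x(0)\in K$ and $T\ge1$,*
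$$\mathrm{Reg}(T)\ge c\min\{\varepsilon,1/\sqrt T\}\qquad\text{and}\qquad\max_{1\le t\le T}\ t\cdot\mathrm{Reg}(t)\ge c\sqrt T.$$
*Conversely, for $T\ge\varepsilon^{-2}$, the starting point in Theorem 2(b) gives $\mathrm{Reg}(T)\le C/\sqrt T$.*

In particular, at every time $T\ge\varepsilon^{-2}$ some player has regret $\Omega(1/\sqrt T)$, whereas [6, Theorem 6] gives $\Omega(1/(\varepsilon T))$ for large $T$. The second inequality shows that tuning $\varepsilon$ to the horizon does not help. Chen and Peng [5, Theorem 4.1] reach a conclusion of this kind for every step-size, by choosing one of three two-strategy games according to the step-size. Our constant is uniform only over bounded step-sizes, but the game and the starting point are arbitrary and fixed in advance.

*Proof.* The first inequality and the converse follow from Theorem 2 and (7). The second inequality follows from the first when $T\ge\varepsilon^{-2}$, so let $T<\varepsilon^{-2}$.

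By compactness there is $\gamma>0$ such that each $x(0)\in K$ has a strategy with $r_{ij}(x(0))\ge\gamma$. One update moves $x$ by $\mathcal O(\varepsilon)$. Hence there is a constant $c_0\in(0,1]$ such that $r_{ij}(x(s))\ge\gamma/2$ for all $s\le c_0/\varepsilon$. Take $t=\lceil c_0\sqrt T\rceil\le T$. Every integer $s<t$ is below $c_0/\varepsilon$, so $t\cdot\mathrm{Reg}(t)\ge t\cdot\mathrm{Reg}_i(t)\ge\gamma t/2$. $\square$

Lemma 3 also applies to games whose NE lies on the boundary. We prove the following in Section 7.

**Proposition 6.** *Suppose a graphical constant-sum game has a unique NE $x^*$, and fix the step-sizes. From every starting point, either $x(t)\to x^*$ or $\liminf_T\sqrt T\cdot\mathrm{Reg}(T)>0$. If $x^*$ is not pure, the second alternative holds for Lebesgue-almost every starting point.*

We will also need that the regret vanishes.

**Lemma 7.** *In every graphical constant-sum game, for all constant step-sizes and starting points, $\mathrm{Reg}(T)\to0$. Hence $G(T)=o(T)$, and every limit point of $\bar x(T)$ is a NE.*

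We claim no novelty for Lemma 7. MW updates are asymptotically best responses to the empirical average (compare [11, 13]), and continuous-time fictitious play converges in these games [9, 10]. Section 7 contains a short proof along these lines.

## 5 Infinitely Often Resurgent, Almost Always Almost Pure

We first extend the fluctuation theorem [6, Theorem 10] to any number of players. We also remove its assumptions of a unique NE and small step-sizes, and we quantify how far the densities fall.

**Theorem 8.** *Suppose a graphical constant-sum game has a fully-mixed NE, and $x(0)$ is not a NE. Then there are $c,\theta>0$ and at least two strategies $(i,j)$, each of which satisfies $x_{ij}(t)\le e^{-c\sqrt t}$ infinitely often and $x_{ij}(t)\ge\theta$ infinitely often.*

*Proof.* Let $y$ be a limit point of $\bar x(T)$, and let $\theta$ be half of its smallest positive density. Every strategy in the support of $y$ has density at least $\theta$ infinitely often.

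By Lemma 7, $y$ is a NE. So (5) and Theorem 2(a) give $D(y,x(t))=\Omega(\sqrt t)$. Therefore, for some $c>0$ and every large $t$, some strategy *in the support of $y$* has density at most $e^{-c\sqrt t}$. One strategy plays this role infinitely often. At the infinitely many large times when its density is at least $\theta$, the role falls to other strategies in the support, and one of those also plays it infinitely often. $\square$

Much more is true for typical starting points. A *face* of $\Delta$ consists of the profiles supported on given non-empty sets $S_i'\subseteq S_i$. Call it *flat* if $r_{ij}(y)=0$ for all $y$ in the face, all $i$, and all $j\in S_i'$. In a flat face, no player's choice affects her own payoff. Let $\mathcal F$ be the union of the flat faces.

The game has *no ties* if no player gets equal payoffs from two of her strategies against the same pure profile of the others. In that case $\mathcal F$ is exactly the set of pure profiles.

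The key observation is that away from $\mathcal F$, a step either adds to the gain or expands volume. The gain is sublinear, and volume can grow only polynomially, so such steps are rare. The comparison with polynomial volume growth comes from [7, 8].

**Lemma 9.** *(a) For almost every starting point, $\sum_{t<T}Q(x(t))=\mathcal O(\ln T)$.*

*(b) If $V(x)=Q(x)=0$, then the smallest face containing $x$ is flat.*

*Proof.* (a) Apply Lemma 4 with $A=W=Z$, and let $O\subset Z$ be a ball. Each step moves a point by a bounded distance, so
$$\int_O\prod_{t<T}J(F^tz)\,\mathrm dz=\operatorname{vol}(F^TO)\le C_O\,T^n\qquad(T\ge1).$$
Multiply by $T^{-n-2}$ and sum over $T$. By Tonelli's theorem, $\prod_{t<T}J(F^tz)=\mathcal O(T^{n+2})$ for almost every $z\in O$. Since $Q$ is bounded, $\ln J\ge\ln(1+\varepsilon^2Q)\ge cQ$, and taking logarithms gives the claim on $O$. Countably many balls cover $Z$, and $\chi$ maps null sets to null sets.

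(b) Let $p$ be a swap between two strategies in the support of $x$. Since $V(x)=0$, we have $p^{\mathsf T}Mx=0$. Since $Q(x)=0$, we have $p^{\mathsf T}Mq=0$ for every swap $q$ within the support. For any $y$ in the face, $y-x$ is a linear combination of such $q$, so $p^{\mathsf T}My=0$. Thus each player's strategies in the face earn equal payoffs against $y$. $\square$

**Theorem 10.** *Fix any graphical constant-sum game and any constant step-sizes. The following hold for almost every starting point.*

*(a) For every $\delta>0$, the fraction of times $t<T$ at which $x(t)$ is within distance $\delta$ of $\mathcal F$ tends to one. In particular, if there are no ties, this holds with the set of pure profiles in place of $\mathcal F$.*

*(b) If there are no ties and the NE $x^*$ is unique, then for every strategy $(i,j)$ and every $\delta\in(0,1/2)$,*
$$\frac{\#\{t<T:x_{ij}(t)\ge1-\delta\}}T\to x^*_{ij},\qquad\frac{\#\{t<T:x_{ij}(t)\le\delta\}}T\to1-x^*_{ij}.$$

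When $x^*$ in (b) is fully mixed, every density has lower limit $0$ and upper limit $1$. In comparison, [8, Theorems 9 and 10] concern two players. Besides the absence of ties, they require a condition on all $2\times2$ submatrices and a step-size that is small in terms of $\delta$. They yield visits from a dense set of starting points, and do not determine how frequent the visits are.

*Proof.* Take a starting point for which Lemma 9(a) holds.

(a) By Lemma 9(b), $V+Q$ is bounded away from zero on the compact set of profiles at distance at least $\delta$ from $\mathcal F$. On the other hand, (3) and Lemma 7 give
$$\sum_{t<T}(V+Q)(x(t))=\mathcal O(G(T)+\ln T)=o(T).$$

(b) By (a), the time average of $\nu(t)=\min\{x_{ij}(t),1-x_{ij}(t)\}$ tends to zero. The indicator of the event $x_{ij}(t)\ge1-\delta$ differs from $x_{ij}(t)$ by at most $\nu(t)/\delta$. By Lemma 7, $\bar x(T)\to x^*$, which gives the first limit. The same argument applied to $1-x_{ij}(t)$ gives the second. $\square$

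The words "almost every" cannot be replaced by "every non-equilibrium". Take two disjoint copies of Matching Pennies, and start exactly one copy at its NE. The densities in that copy remain $1/2$ forever.

## 6 Discussion and Some Open Problems

We have determined the worst-case time that MW updates need to approach the boundary, and described where typical trajectories spend their time. Some questions remain.

- The slow starting point in Theorem 2(b) depends on $\varepsilon$ and $T$, and other trajectories may escape faster. Is $G(T)=T^{1/2+o(1)}$ for almost every starting point?
- The constant in Lemma 3 comes from compactness. How does it depend on the payoffs and on the number of strategies?
- In a two-person zero-sum game with a unique fully-mixed NE, can a density stay bounded away from zero along a non-equilibrium trajectory? When there are no ties, Theorem 10 confines such behaviour to a null set of starting points.

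## 7 Missing Proofs

**Proof of Lemma 4.** Clearly $F(A)\subseteq A$. Suppose $F(z)=F(z')$, and write $x=\chi(z)$, $x'=\chi(z')$. Then $z-z'=-\varepsilon PM(x-x')$. Since $x-x'\in Z$ and $M$ is skew-symmetric, the left side of (10) vanishes. Hence $x=x'$, and $F$ is injective.

Given $z'\in A$, the continuous map $z\mapsto z'-\varepsilon PM\chi(z)$ sends the compact convex set $z'-\varepsilon PM(\Delta)\subseteq A$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $F(z)=z'$. So $F$ maps $A$ onto $A$.

The derivative of $\chi$ at $z$ is the positive semidefinite matrix $\Gamma=\sum_p\sigma_p(x)\,pp^{\mathsf T}$, so the derivative of $F$ is $\mathrm{Id}+\varepsilon PM\Gamma$. The range of $\Gamma$ lies in $Z$, which is spanned by differences of points of $\Delta$. Hence $PM\Gamma$ maps $\mathbb R^n$ into $W$, and the determinant of $\mathrm{Id}+\varepsilon PM\Gamma$ on $W$ equals its determinant on $\mathbb R^n$. Using $\det(\mathrm{Id}+XY)=\det(\mathrm{Id}+YX)$ and $\Gamma^{1/2}P=\Gamma^{1/2}$, we obtain
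$$J(z)=\det\big(\mathrm{Id}+\varepsilon\,\Gamma^{1/2}M\Gamma^{1/2}\big)=\prod_k(1+\varepsilon^2\lambda_k^2).$$
Here $\pm\lambda_k\sqrt{-1}$ are the non-zero eigenvalues of the skew-symmetric matrix $\Gamma^{1/2}M\Gamma^{1/2}$. They satisfy
$$\sum_k\lambda_k^2=\tfrac12\operatorname{tr}(M^{\mathsf T}\Gamma M\Gamma)=Q(x).$$
Therefore $1+\varepsilon^2Q\le J\le e^{\varepsilon^2Q}\le1+C\varepsilon^2Q$, as $Q$ is bounded. Since $J\ge1$, the inverse of $F$ is smooth. $\square$

**Proof of Lemma 7.** Let $\phi(v)=\sum_i\max_jv_{ij}$ and $Y(t)=\sum_{s<t}Mx(s)$. By (8), $\mathrm{Reg}(T)=\phi(Y(T)/T)$. The update rule gives $x_{ij}(t)\le C\exp\big(-\varepsilon_i(\max_kY_{ik}(t)-Y_{ij}(t))\big)$. Since $se^{-\varepsilon_is}$ is bounded for $s\ge0$,
$$0\le\phi(Y(t))-\langle x(t),Y(t)\rangle\le C.\tag{12}$$

Suppose that $\mathrm{Reg}(T)\ge\theta>0$ along a sequence $T\to\infty$. For $\tau\in[0,1]$, put $\xi_T(\tau)=x(\lfloor T\tau\rfloor)$ and $\zeta_T(\tau)=\int_0^\tau M\xi_T$. Along a subsequence, $\xi_T$ converges weakly in $L^2$ to a function $\xi$ with values in $\Delta$, and $\zeta_T$ converges uniformly to $\zeta(\tau)=\int_0^\tau M\xi$. Since $\zeta_T(1)=Y(T)/T$, we have $\phi(\zeta(1))\ge\theta$.

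Now $\zeta_T(\tau)=Y(\lfloor T\tau\rfloor)/T+\mathcal O(1/T)$. Dividing (12) by $T$, integrating and passing to the limit gives $\int_0^1(\phi(\zeta)-\langle\xi,\zeta\rangle)=0$. The integrand is non-negative, so it vanishes almost everywhere.

Thus, for almost every $\tau$, the non-negative Lipschitz function $s\mapsto\phi(\zeta(s))-\langle\xi(\tau),\zeta(s)\rangle$ vanishes and is differentiable at $s=\tau$. Its derivative there must be zero, so $(\phi\circ\zeta)'(\tau)=\xi(\tau)^{\mathsf T}M\xi(\tau)=0$. Hence $\phi(\zeta(1))=\phi(0)=0$, a contradiction. The remaining claims follow from (7) and (8). $\square$

**Proof of Proposition 6.** Let $I$ be the support of $x^*$. We first show that $r_{ij}(x^*)<0$ for $(i,j)\notin I$. Tucker's theorem [15] states that for every real skew-symmetric matrix $N$ there is a probability vector $\pi$ with $N\pi\le0$ and $\pi-N\pi>0$ in every coordinate. Apply it to $N_{vv'}=v^{\mathsf T}Mv'$, indexed by the vertices of $\Delta$, and put $x=\sum_v\pi_vv$.

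By (1), $\langle v,r(x)\rangle=(N\pi)_v\le0$ for every vertex $v$, so $\sum_i\max_jr_{ij}(x)\le0$. Each term of this sum is non-negative, so $x$ is a NE, and $x=x^*$. If $r_{ij}(x^*)=0$, choose a vertex $v$ with $v_{ij}=1$ that uses only strategies of zero advantage. Then $(N\pi)_v=0$, so $\pi_v>0$ and $(i,j)\in I$.

Next, we claim that every $y\ne x^*$ has $r_{ij}(y)>0$ for some $(i,j)\in I$. Otherwise,
$$0\ge\langle x^*,r(y)\rangle=-\langle y,r(x^*)\rangle\ge0,$$
so $r(y)$ vanishes on $I$ and $y$ is supported in $I$. Consider $(1-\lambda)x^*+\lambda y$ for small $\lambda>0$. Against this profile, each player's strategies in $I$ earn equal payoffs, and more than her other strategies. It is therefore a second NE, a contradiction.

By Lemma 7, $\bar x(T)\to x^*$. For $(i,j)\notin I$ and $(i,k)\in I$, and all large $T$,
$$\ln\frac{x_{ij}(T)}{x_{ik}(T)}=\mathcal O(1)+\varepsilon_iT\big((M\bar x(T))_{ij}-(M\bar x(T))_{ik}\big)\le-cT.$$
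Since $r(x^*)$ vanishes on $I$, the series $\sum_t\langle x(t),r(x^*)\rangle$ converges. By (4), $D(x^*,x(t))-\varepsilon G(t)$ converges. As $G$ is non-decreasing, $D(x^*,x(t))$ has a limit in $[0,\infty]$.

If this limit is zero, then $x(t)\to x^*$. Otherwise, from some time $t_0$ onward the trajectory lies in $L=\{x:D(x^*,x)\ge\kappa\}$ for some $\kappa>0$. For $(i,j)\in I$ and $t\le T$, we have
$$\ln(1/x_{ij}(t))\le C(1+D(x^*,x(t)))\le C(1+G(T)).$$
By the claim, Lemma 3 applies to $L$ and $I$, and it gives $T-t_0\le C(1+G(T))^2$. Together with (7), this is the second alternative.

Finally, suppose that $x(t)\to x^*$ from a starting point for which Lemma 9(a) holds. Then $Q(x^*)=0$. Also $V(x^*)=0$, so by Lemma 9(b) the smallest face containing $x^*$ is flat. By the claim, this face contains no other point. Hence $x^*$ is pure. $\square$
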